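# Non-Conflicting Keys under Entity Resolution: From First-Order Rewritability to Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Fagin, Kolaitis, Lembo, Popa, and Scafoglieri gave a semantics for tuple-generating dependencies (tgds) and equality-generating dependencies (egds) in which conflicting values are collected into sets. We determine its cost in a setting where egds are classically harmless: one key per predicate, non-conflicting with the tgds. For inclusion dependencies, linear tgds, and sticky tgds, classical query answering with such keys is first-order rewritable. Under the set-valued semantics, we show that the three problems are, respectively, PTIME-complete, PSPACE-complete, and undecidable, with only the database as input. These results concern single-head tgds and Boolean conjunctive queries, without constants or built-ins. Undecidability already holds for primary keys, foreign keys, and one cross product, on databases in which a single pair of atoms violates a key. The upper bounds come from an explicit, possibly infinite, universal solution.

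## 1 Introduction

When two records describe the same object but disagree on an attribute, a key constraint makes a knowledge base (KB) inconsistent. Fagin et al. (2023) avoid this by letting the attribute hold a set of values. In their semantics, two sets join when they intersect, and tgds pass the intersection on to their heads. They prove that a terminating chase yields a universal solution, on which conjunctive queries can be answered. For the non-terminating case, they point to query rewriting as a possible use of infinite universal solutions.

The natural candidates for rewriting are linear and sticky tgds with *non-conflicting* keys (Calì, Lembo, and Rosati 2003; Calì, Gottlob, and Lukasiewicz 2012; Calì, Gottlob, and Pieris 2012). Primary keys with foreign keys are the basic example. Classically, such keys are checked once on the database and then ignored. This is no longer possible when sets are present.

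As an example, let the arguments before a semicolon form a key, and consider the foreign key

$$\mathit{Contact}(p;f)\to\exists h\,\mathit{Line}(f;h).$$

A person has one phone number, and a number is installed in one house. Suppose the database gives Ann the numbers 11 and 22, and Bob the numbers 22 and 33. Every solution has a *Line*-fact whose key contains $\{11,22\}$ and one whose key contains $\{22,33\}$. These keys intersect, so the houses coincide. Hence 11 and 33 are certainly in the same house, although the database gives nobody both numbers. The key of *Line* has performed a join that occurs in no tgd.

We show how much can be computed in this way. The table gives the data complexity of Boolean conjunctive queries with one non-conflicting key per predicate, under the conventions of Section 2.

| tgds | classical semantics | set-valued semantics |
|---|---|---|
| inclusion dependencies | in AC⁰ | PTIME-complete |
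| linear | in AC⁰ | PSPACE-complete |
| sticky | in AC⁰ | undecidable |

Our contributions are the following.

- We prove PSPACE-hardness for two keys, three foreign keys, and one further linear tgd, on databases in which at most three atoms share a key (Theorem 1).
- We prove undecidability for primary keys, foreign keys, and one cross product, on databases with exactly one key violation (Theorem 2). On databases with no violation, the same query is first-order rewritable.
- We construct universal solutions for linear tgds with non-conflicting keys, and derive the matching upper bounds (Theorem 3).

Section 2 recalls the semantics, and Section 3 introduces non-conflicting keys. Section 4 proves the lower bounds and Section 5 the upper bounds. Sections 6 and 7 discuss earlier work and open questions.

## 2 Basic Notions

We restate the definitions of Fagin et al. (2023) for the rules we need. Throughout, rules and queries contain no constants and no built-in predicates, each tgd has one head atom, and queries are Boolean conjunctive queries (CQs).

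**Instances.** Constants, nulls, and predicate positions have one of two sorts, *entity* or *value*. An *element* is a constant or a null. A *fact* $P(T_1,\dots,T_n)$ has as arguments non-empty sets of elements of the right sort, called *cells*. We write $c$ for the cell $\{c\}$. An *instance* is a possibly infinite set of facts in which any two entity cells are equal or disjoint.

For tuples of cells, $\mathbf A\le\mathbf A'$ means componentwise inclusion. The tuples *overlap* if they intersect in every component. An instance *covers* $P(\mathbf A)$ if it contains some $P(\mathbf A')$ with $\mathbf A\le\mathbf A'$.

**Tgds.** A *match* of a conjunction maps its atoms to facts with the same predicates so that, for each variable $x$, the cells at the occurrences of $x$ have a non-empty intersection $\mu(x)$. A match of the body of a tgd raises a *demand*: the head, with each body variable $x$ replaced by $\mu(x)$. An instance *meets* a demand if some substitution of elements for its remaining variables gives a covered fact. It satisfies the tgd if it meets all demands raised in it.

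**Keys.** Each predicate has one *key*, which is a set of its positions, possibly all of them. The other positions are its *outputs*, and we write $P(\mathbf x;\mathbf y)$ with the key first. The key stands for the egds $P(\mathbf x;\mathbf y)\wedge P(\mathbf x;\mathbf y')\to y_i=y'_i$. An instance satisfies them exactly when any two $P$-facts with overlapping keys have identical outputs. We compare keys only within the same predicate. A predicate written without a semicolon has no outputs.

**Solutions.** A KB $\mathcal K=(\mathcal T,\mathbf D)$ consists of a TBox $\mathcal T$ of finitely many tgds and keys, and a finite set $\mathbf D$ of ground atoms. A *solution* is an instance, over nulls and the constants of $\mathcal K$, that covers $\mathbf D$ and satisfies $\mathcal T$. We write $\mathcal K\models q$ if $q$ has a match in every solution. In *data complexity*, $\mathcal T$ and $q$ are fixed.

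A *homomorphism* from $\mathcal I$ to $\mathcal J$ is a sort-preserving map $h$ on elements that fixes constants and is such that $\mathcal J$ covers $h(f)$ for all $f\in\mathcal I$. A solution $\mathcal U$ is *universal* if it has a homomorphism to every solution. In that case, $\mathcal K\models q$ if and only if $q$ has a match in $\mathcal U$ (Fagin et al. 2023, Theorem 1).

## 3 Non-conflicting keys

**Definition 1.** A tgd or a demand is *closed* if its key positions (in the head, for a tgd) hold no existential variable and its outputs are pairwise distinct existential variables. It is *open* if one of these key positions holds an existential variable. A TBox is *non-conflicting* if each of its tgds is closed or open.

A tgd is *linear* if its body is one atom. An *inclusion dependency* is a linear tgd in which neither atom repeats a variable. A *foreign key* is a closed inclusion dependency. A *cross product* is a tgd $P(\mathbf x)\wedge P'(\mathbf y)\to P''(\mathbf x,\mathbf y)$ in which the variables of $\mathbf x,\mathbf y$ are all distinct. About *sticky* sets of tgds, we only need that they include every set in which no body repeats a variable.

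On consistent data, the two semantics agree.

**Proposition 1.** Let $\mathcal T$ be non-conflicting, and suppose no two atoms of $\mathbf D$ share a key. Then $(\mathcal T,\mathbf D)\models q$ if and only if $\mathbf D$ and the tgds of $\mathcal T$ classically entail $q$.

*Proof.* The facts with singleton cells covered by a solution form a classical model of $\mathbf D$ and the tgds. A match of $q$ in this model gives a match in the solution.

Conversely, consider the classical restricted chase of $\mathbf D$ with the tgds. A closed tgd adds an atom only if its key is absent, and an open tgd adds an atom with a new null in its key. So no key is ever violated, and the result, read with singleton cells, is a solution. If $q$ holds in it, then $q$ is classically entailed. ∎

For linear or sticky tgds, queries are therefore first-order rewritable on consistent data (Calì, Gottlob, and Lukasiewicz 2012; Calì, Gottlob, and Pieris 2012).

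The next lemma generalizes the example of Section 1. Call a set of closed demands *connected* if any two of them are linked by a path within the set along which consecutive keys overlap.

**Lemma 1.** Let $\mathcal J$ satisfy the keys and meet every demand in a connected set $X$. Then there is a single tuple $\mathbf b$ of elements such that $\mathcal J$ covers $P(\mathbf A;\mathbf b)$ for every $P(\mathbf A;\mathbf y)\in X$.

*Proof.* For each demand, choose a fact of $\mathcal J$ witnessing that it is met. Demands with overlapping keys get facts with overlapping keys, and hence with identical outputs. By connectedness, all the chosen facts have the same output cells. Take one element from each of these cells. ∎

## 4 Hardness of query answering

All positions in this section are value positions.

### Linear tgds

By Lemma 1, one layer of nulls computes connected components. We use successive layers to run a circuit of relays, a device in the style of Shannon (1938).

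**Definition 2.** A *relay network* consists of a finite set $V$ of nodes, distinct nodes $h,g\in V$, a set of *relays* $(a,b,c)\in V^3$, and a set $E_0$ of undirected edges on $V$. A node is *powered at time $t$* if it is connected to $h$ in the graph $(V,E_t)$, where

$$E_{t+1}=\{\{b,c\}\mid (a,b,c)\text{ is a relay and }a\text{ is powered at time }t\}.$$

**Lemma 2.** Deciding whether $g$ is ever powered is PSPACE-hard under logspace reductions.

*Proof.* Write the configurations of a deterministic polynomial-space machine as words $s_1\dots s_N$, with $s_0=s_{N+1}=\#$. We may assume that the next symbol at position $i$ is $\delta(s_{i-1},s_i,s_{i+1})$, and that the machine accepts exactly when $s_1$ becomes a special symbol *acc*.

Take a node $v_{i,s}$ for each $1\le i\le N$ and each symbol $s$. Let $v_{0,\#}=v_{N+1,\#}=h$ and $g=v_{1,\mathit{acc}}$. For each $i$ and each triple $(s,s',s'')$ of symbols for positions $i-1,i,i+1$, take two new nodes $u,u'$ and the relays

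$$(v_{i-1,s},h,u),\qquad(v_{i,s'},u,u'),\qquad(v_{i+1,s''},u',v_{i,\delta(s,s',s'')}).$$

Let $E_0$ join $h$ to the nodes of the initial configuration.

For $t\ge1$ and $1\le i\le N$, any simple path from $h$ to $v_{i,s}$ is one of these three-edge paths. By induction, $v_{i,s}$ is powered at time $t$ exactly when the $t$-th configuration has $s$ at position $i$. ∎

Let $\mathcal T_1$ consist of the keys of *In* and $S$ and the following tgds. Each bold symbol is a pair of variables.

$$\begin{aligned}
(r_0)\ \ &\mathit{In}(k;n,\mathbf a_0,\mathbf a_1,\mathbf a_2,\mathbf b,\mathbf z)\to M(n,\mathbf a_0,\mathbf a_1,\mathbf a_2,\mathbf b,\mathbf z)\\
(r_1)\ \ &M(n,x,x,\mathbf a_1,\mathbf a_2,\mathbf b,\mathbf z)\to\exists n'\,S(n,x,\mathbf a_1,\mathbf a_2,\mathbf b,\mathbf b,\mathbf z,\mathbf z,\mathbf z;n')\\
(r_2)\ \ &S(n,x,\mathbf a_1,\mathbf a_2,\mathbf b,\mathbf b',\mathbf z,\mathbf z',\mathbf z'';n')\to M(n',\mathbf a_1,\mathbf a_2,\mathbf z,\mathbf z',\mathbf z'')\\
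(r_3)\ \ &S(n,x,\mathbf a_1,\mathbf a_2,\mathbf b,\mathbf b',\mathbf z,\mathbf z',\mathbf z'';n')\to M(n',\mathbf b,\mathbf a_1,\mathbf a_2,\mathbf b',\mathbf z)
\end{aligned}$$

All four are closed, and all except $r_1$ are foreign keys. With underscores standing for tuples of fresh variables, let $q_1$ be the existential closure of

$$Q(x,y)\wedge S(\_,x,\_;n')\wedge S(\_,y,\_;n').$$

**Theorem 1.** Deciding $(\mathcal T_1,\mathbf D)\models q_1$ is PSPACE-hard, even if at most three atoms of $\mathbf D$ share any key.

*Proof.* Fix a relay network. We may assume that every node occurs in a relay. Let $0,1,\ell,\dagger,n_0$ be new values.

*Records.* A *record* is a tuple $\tau=(A_0,A_1,A_2,B)$ of subsets of $V\cup\{\ell,\dagger\}$, each of size one or two. We call $A_0$ its *front*. For a set $A$, let $\hat A$ be the pair of cells $(A\cup\{0\},A\cup\{1\})$. Abbreviate

$$\begin{aligned}
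M[n,\tau]&=M(n,\hat A_0,\hat A_1,\hat A_2,\hat B,\hat\dagger),\\
S[n,\tau;n']&=S(n,A_0,\hat A_1,\hat A_2,\hat B,\hat B,\hat\dagger,\hat\dagger,\hat\dagger;n').
\end{aligned}$$

On $M[n,\tau]$, rule $r_1$ raises the demand $S[n,\tau;n']$. Any two pairs $\hat A$ and $\hat A'$ overlap. So two such demands with the same $n$ overlap exactly when the fronts intersect. On $S[n,\tau;n']$, rules $r_2$ and $r_3$ demand $M[n',\alpha\tau]$ and $M[n',\beta\tau]$, where

$$\alpha\tau=(A_1,A_2,\dagger,\dagger),\qquad\beta\tau=(B,A_1,A_2,B).$$

Let $X_t$ consist of the following records:

- the *leader* $(\{h,\ell\},\dagger,\dagger,\{h,\ell\})$;
- for each relay $(a,b,c)$, its *copy* $(h,a,\{b,c\},h)$ and its *probe* $(a,\{b,c\},\dagger,\dagger)$;
- for each $e\in E_t$, the *contact* $(e,\dagger,\dagger,\dagger)$.

A record of $X_t$ is *live* if its front contains a node powered at time $t$. Let $Y$ be the set of all records that do not mention $\ell$, and let $Y_\dagger$ be the set of those in $Y$ with front $\{\dagger\}$. We use two observations.

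(i) The live records of $X_t$ are linked to one another through intersecting fronts. Their fronts meet no front of any other record of $X_t\cup Y_\dagger$. Indeed, a live front contains only powered nodes and possibly $\ell$, and every powered node is linked to $h$ by live contacts.

(ii) The images of the live records of $X_t$ under $\alpha$ and $\beta$ include $X_{t+1}$ and lie in $X_{t+1}\cup Y_\dagger$. Indeed, $\beta$ fixes the leader and the copies, which are always live. The map $\alpha$ sends the copies to the probes, and the live probes to the contacts of $E_{t+1}$. All other images are in $Y_\dagger$.

*The database.* For each $\tau\in X_0$, take a new key value and at most three *In*-atoms with this key, whose columnwise unions at the outputs are the cells of $M[n_0,\tau]$. Add $Q(\ell,g)$. This takes logarithmic space.

*Suppose that $g$ is eventually powered.* Let $\mathcal J$ be a solution. By the key of *In* and by $r_0$, it covers $M[n_0,\tau]$ for all $\tau\in X_0$. Assume it covers $M[n_t,\tau]$ for all $\tau\in X_t$. By $r_1$, (i), and Lemma 1, there is an element $n_{t+1}$ such that $\mathcal J$ covers $S[n_t,\tau;n_{t+1}]$ for all live $\tau$. By (ii), it covers $M[n_{t+1},\tau]$ for all $\tau\in X_{t+1}$. When $g$ is powered, the leader and a live contact containing $g$ give a match of $q_1$.

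*Suppose that $g$ is never powered.* Take distinct nulls $\bot,n_1,n_2,\dots$, and let $\mathcal J$ contain:

- $Q(\ell,g)$ and the merged *In*-facts;
- $M[n_t,\tau]$ for $t\ge0$ and $\tau\in X_t\cup Y_\dagger$, and $M[\bot,\tau]$ for $\tau\in Y$;
- for each such $M[n,\tau]$, the fact $S[n,\tau;n']$, where $n'=n_{t+1}$ if $n=n_t$ and $\tau$ is a live record of $X_t$, and $n'=\bot$ otherwise.

Rules $r_0$, $r_1$ and the key of *In* hold by construction. The key of $S$ holds by (i). Rules $r_2$ and $r_3$ hold for live records by (ii). They hold for the other records because these lie in $Y$, which is closed under $\alpha$ and $\beta$. So $\mathcal J$ is a solution.

An $S$-fact with $\ell$ in its front has some output $n_{t+1}$. Only live records have this output, and no live front contains $g$. Hence $q_1$ has no match. ∎

Since NL ≠ PSPACE, $q_1$ has no rewriting in first-order logic with transitive closure. Unless PTIME = PSPACE, it has no Datalog rewriting, and cannot be answered by a first-order query after a polynomial-time materialization.

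### One cross product

We now make keys perform arbitrary joins. There are a fixed set of tgds and a fixed Boolean CQ for which classical entailment from a given database is undecidable (Calì, Gottlob, and Kifer 2013, Theorem 3.5). We first apply three standard normalizations.

1. Replace constants by variables restricted by new unary predicates, and split heads into single atoms using auxiliary predicates. Turn the query into a rule with head *Goal*.
2. Replace each rule by all its variants obtained by identifying body variables. Then, in the rules and in the database, move the equality pattern of each atom into its predicate name and keep only the distinct arguments. Chase derivations translate step by step in both directions.
3. Pad all predicates to a common positive arity, using fresh variables in rules and an arbitrary constant in the database.

This gives a fixed set $\Sigma$ of constant-free single-head tgds in which no atom repeats a variable. For non-empty databases $\mathbf D_0$, it is undecidable whether every classical model of $\mathbf D_0\cup\Sigma$ has a *Goal*-atom.

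Write $*$ for the cell $\{0,1\}$. For a length $k$, define the tuples

$$\pi_i=(\underbrace{1,\dots,1}_{i},0,\dots,0)\quad(0\le i\le k),\qquad e_i=(\underbrace{1,\dots,1}_{i-1},*,0,\dots,0)\quad(1\le i\le k).$$

The only tuples of singletons below $e_i$ are $\pi_{i-1}$ and $\pi_i$, so $e_1,\dots,e_k$ are the edges of a path. Each condition of a join will demand one edge. The two ends of the path will be forced to have the same output only when all the conditions hold.

**Theorem 2.** There are a TBox $\mathcal T_2$, consisting of primary keys, foreign keys, and one cross product, and a CQ $q_2$, such that $(\mathcal T_2,\mathbf D)\models q_2$ is undecidable. This holds even if exactly one pair of atoms of $\mathbf D$ shares a key.

*Proof.* We treat the predicate names of $\Sigma$ as values. A fact $\mathit{Row}(P,\mathbf u,m,t,t')$ will say that $m$ is a *certificate* for the atom $P(\mathbf u)$. The last two columns record which ends of the path the certificate has reached.

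*The TBox.* For each rule $r\in\Sigma$ of the form $P_1(\mathbf u_1)\wedge\dots\wedge P_l(\mathbf u_l)\to\exists\mathbf z\,P_0(\mathbf u_0)$, with body variables $\mathbf x$, put $k=3l$ and introduce a predicate with columns

$$S_r(\kappa_0,\dots,\kappa_l,\mathbf x,m_1,\dots,m_l,\ t_1,\dots,t_k;\ \mathbf z,m).$$

We call $t_1,\dots,t_k$ the *tag* and the rest of the key the *address*.

Let $p$ be the largest arity of any $S_r$. Let $\mathbf c$ be a tuple of values listing $0$, $1$, and every predicate name, $p$ times each. Below, $\mathbf d=d_1,\dots,d_p$ is a tuple of variables, and $\mathbf y$ is a tuple of variables as long as $\mathbf c$. A variable of $\mathbf y$ is a *$c$-variable* if $\mathbf c$ has $c$ at its position. Write $\mathsf W$ for the atom $W(\kappa,\mathbf u,m,t,t',\mathbf d,\mathbf y,s)$. The TBox has the keys of *Seed* and of the $S_r$, and these tgds:

$$\begin{aligned}
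(s_1)\ \ &\mathit{Seed}(\kappa,\mathbf u,m,\mathbf d,\mathbf y;t,t')\to\mathit{Row}(\kappa,\mathbf u,m,t,t')\\
(s_2)\ \ &\mathit{Seed}(\kappa,\mathbf u,m,\mathbf d,\mathbf y;t,t')\to\mathit{Pad}(\mathbf d,\mathbf y,t)\\
(s_3)\ \ &\mathit{Row}(\kappa,\mathbf u,m,t,t')\wedge\mathit{Pad}(\mathbf d,\mathbf y,s)\to\mathsf W\\
(s_4)\ \ &\mathsf W\to\mathit{Pad}(v,d_1,\dots,d_{p-1},\mathbf y,s)\qquad\text{for each }v\text{ among }\mathbf u,m\\
(s_5)\ \ &S_r(\kappa_0,\dots,t_k;\mathbf z,m)\to\mathit{Row}(\kappa_0,\mathbf u_0,m,t_1,t_k)\qquad\text{for each }r
\end{aligned}$$

For each $r$ and $1\le i\le k$, it also has a foreign key $s_{r,i}$ from $\mathsf W$ to $S_r$. Some key columns of its head are filled as follows, where $1\le j\le l$.

| $i$ | address columns | column $t_i$ |
|---|---|---|
| $3j-2$ | $\kappa_j,\mathbf u_j,m_j$ receive $\kappa,\mathbf u,m$ | receives $s$ |
| $3j-1$ | $m_j$ receives $m$ | receives $t$ |
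| $3j$ | $m_j$ receives $m$ | receives $t'$ |

The remaining key columns receive pairwise distinct variables from $\mathbf d$ and $\mathbf y$:

- tag columns before $t_i$ receive $1$-variables, and those after $t_i$ receive $0$-variables;
- each remaining column $\kappa_n$ receives a $P_n$-variable;
- the other address columns receive variables of $\mathbf d$.

All tgds except the cross product $s_3$ are foreign keys. The query $q_2$ is the existential closure of

$$Q(\kappa,t,t')\wedge\mathit{Row}(\kappa,\_,m,\_,\_)\wedge\mathit{Row}(\_,\_,m,t,\_)\wedge\mathit{Row}(\_,\_,m,\_,t').$$

*The database.* Given $\mathbf D_0$, fix an atom $P^\circ(\mathbf a^\circ)\in\mathbf D_0$ and a new value $\top$. Let $\mathbf D$ contain $Q(\mathit{Goal},0,1)$, the atom $\mathit{Row}(P,\mathbf a,\top,0,0)$ for each $P(\mathbf a)\in\mathbf D_0$, and

$$\mathit{Seed}(P^\circ,\mathbf a^\circ,\top,\top^p,\mathbf c;0,0),\qquad\mathit{Seed}(P^\circ,\mathbf a^\circ,\top,\top^p,\mathbf c;1,1).$$

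The last two atoms are the only key violation.

*Suppose that every model of $\mathbf D_0\cup\Sigma$ has a Goal-atom.* Let $\mathcal J$ be a solution. Call an element $m$ *valid* if $\mathcal J$ covers a fact of the form $\mathit{Row}(\_,\_,m,*,\_)$ and one of the form $\mathit{Row}(\_,\_,m,\_,*)$. Let $\mathcal M$ be the set of atoms $P(\mathbf a)$ such that $\mathcal J$ covers some $\mathit{Row}(P,\mathbf a,m,\_,\_)$ with $m$ valid. By the key of *Seed* and by $s_1$, the value $\top$ is valid, so $\mathbf D_0\subseteq\mathcal M$.

Let $\Delta$ be the set of elements in the $\mathbf u$- and $m$-columns of *Row* in $\mathcal J$. By $s_2$ and $p$ applications of $s_3$ and $s_4$, the solution covers $\mathit{Pad}(\mathbf d,\mathbf c,*)$ for all $\mathbf d\in\Delta^p$.

Suppose the body of $r$ holds in $\mathcal M$ under $\mathbf x\mapsto\mathbf a$, with valid certificates $m_1,\dots,m_l$. Let $w$ be the address $(P_0,\dots,P_l,\mathbf a,m_1,\dots,m_l)$. By $s_3$ and $s_{r,i}$, the solution meets the closed demand with key $(w,e_i)$ for every $i$. For $i=3j-2$ this uses the *Row*-fact of the $j$-th body atom. For $i=3j-1$ and $i=3j$ it uses the two facts that make $m_j$ valid.

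By Lemma 1, there are $\mathbf b$ and $m$ such that $\mathcal J$ covers $S_r(w,e_i;\mathbf b,m)$ for all $i$. Applying $s_5$ for $i=1$ and $i=k$ shows that $m$ is a valid certificate for the head of $r$ under $\mathbf x\mapsto\mathbf a$, $\mathbf z\mapsto\mathbf b$. So $\mathcal M$ is a model of $\mathbf D_0\cup\Sigma$. It has a *Goal*-atom, whose valid certificate gives a match of $q_2$.

*Suppose that some model has no Goal-atom.* Then the classical chase $\mathcal M$ of $\mathbf D_0$ with $\Sigma$ has none. Let $\Delta$ consist of the elements of $\mathcal M$, the constants of $\mathbf D$, and two new nulls $L$ and $R$. Put the following into $\mathcal J$:

- $Q(\mathit{Goal},0,1)$ and the merged *Seed*-fact, with outputs $(*,*)$;
- $\mathit{Row}(P,\mathbf a,\top,*,*)$ for each $P(\mathbf a)\in\mathcal M$;
- $\mathit{Row}(\kappa,\mathbf a,L,*,0)$ and $\mathit{Row}(\kappa,\mathbf a,R,1,*)$ for all $\kappa,\mathbf a$ over $\Delta$;
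- $\mathit{Pad}(\mathbf d,\mathbf c,*)$ for all $\mathbf d\in\Delta^p$, and the product of *Row* and *Pad* as $W$.

This covers $\mathbf D$ and satisfies $s_1,\dots,s_4$. Each demand raised by $s_{r,i}$ has an address made of singletons and one of the tags $e_i,\pi_{i-1},\pi_i$. We add one $S_r$-fact for each demanded key, choosing the outputs separately for each address $w$.

*Case 1: all of $e_1,\dots,e_k$ are demanded at $w$.* The tag $e_i$ can only come from $s_{r,i}$. From $e_2$ we get that each column $\kappa_n$ of $w$ holds $P_n$. From $e_{3j-1}$ we get $m_j\in\{\top,L\}$, and from $e_{3j}$ we get $m_j\in\{\top,R\}$. So $m_j=\top$, and $e_{3j-2}$ shows that the $j$-th body atom, instantiated by $w$, is in $\mathcal M$. Choose witnesses $\mathbf b$ for the head of $r$ in $\mathcal M$, and give all facts at $w$ the outputs $(\mathbf b,\top)$. They satisfy the key and $s_5$.

*Case 2: some $e_i$ is not demanded at $w$.* Fix such an $i$. Give the outputs $(L,\dots,L)$ to the demanded tags on the part of the path from $\pi_0$ to $\pi_{i-1}$. Give the outputs $(R,\dots,R)$ to those on the part from $\pi_i$ to $\pi_k$. Tags from different parts do not overlap, so the key holds. Tags in the first part end in $0$ and tags in the second part begin with $1$, so $s_5$ holds.

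Different addresses do not overlap, so $\mathcal J$ is a solution. In a match of $q_2$, the certificate has $0$ in a $t$-cell and $1$ in a $t'$-cell. It is therefore $\top$, and $\mathcal M$ would have a *Goal*-atom. Hence $q_2$ has no match. ∎

No tgd body of $\mathcal T_2$ repeats a variable, so its tgds are sticky. By Proposition 1, the problem of Theorem 2 is in AC⁰ on databases with no key violation.

## 5 Computing a universal solution

Fix a non-conflicting TBox $\mathcal T$ with linear tgds, where positions may have either sort. We build a universal solution as a tree, and then show that its nodes have short descriptions. In the facts and demands we construct, every cell is either *ground* (a set of constants) or the singleton of a null. Two such tuples that overlap have the same nulls at the same positions.

**Consequences of a fact.** Let $\sigma(f)$ be the demand raised by the tgd $\sigma$ on the fact $f$, if its body matches $f$. For a demand $d$, let $d^\circ$ be the fact obtained by replacing its variables with distinct new nulls. For a closed demand $e$ and a fact $g$, let $e[g]$ be the fact with the key of $e$ and the outputs of $g$.

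**Definition 3.** The relation $f\leadsto e$ and the sets of facts $\mathit{Cl}(d)$ are the least ones such that:

1. $f\leadsto\sigma(f)$ whenever $\sigma(f)$ is defined;
2. $d^\circ\in\mathit{Cl}(d)$;
3. if $d$ is open, $g,g'\in\mathit{Cl}(d)$, $g\leadsto e$, and $e$ is closed with a key overlapping that of $g'$, then $e[g']\in\mathit{Cl}(d)$;
4. if $f\leadsto d$, $g\in\mathit{Cl}(d)$, $g\leadsto e$, and $e$ contains no new null of $d^\circ$, then $f\leadsto e$.

The names of the new nulls do not matter. If $f\leadsto e$, then every null of $e$ occurs in $f$. All facts in $\mathit{Cl}(d)$ have the same outputs, and the same nulls at the same positions.

**Lemma 3.** Let $\mathcal J$ satisfy $\mathcal T$, and let $h$ be a sort-preserving map on elements that fixes constants.

(a) If $f\leadsto e$ and $\mathcal J$ covers $h(f)$, then $\mathcal J$ meets $h(e)$.

(b) If $g\in\mathit{Cl}(d)$ and $\mathcal J$ covers $h(d^\circ)$, then $\mathcal J$ covers $h(g)$.

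*Proof.* We use simultaneous induction on Definition 3, for all $h$. For rule 1, $\sigma$ matches the fact covering $h(f)$, and raises there a demand whose cells contain those of $h(\sigma(f))$. Rule 2 is trivial. For rule 3, the fact meeting $h(e)$ and the fact covering $h(g')$ have overlapping keys, and hence the same outputs. For rule 4, $h(d)$ is met, so $h$ can be redefined on the new nulls to make $h(d^\circ)$ covered. Then $h(g)$ is covered and $h(e)$ is met. The redefinition does not affect $h(e)$. ∎

For a tuple $\mathbf C=(C_1,\dots,C_k)$ of ground cells and a non-empty $I\subseteq\{1,\dots,k\}$, put $C_I=\bigcap_{i\in I}C_i$. The *pattern* of $\mathbf C$ is the set of those $I$ with $C_I\neq\emptyset$. A *template* $\theta$ is a fact or demand with such index sets in place of ground cells. The result of replacing each $I$ by $C_I$ is written $\theta[\mathbf C]$.

Given a pattern, Definition 3 can be run on templates. Intersection becomes union of index sets, and all tests for matches and overlaps are read off the pattern. By induction on Definition 3, substituting $\mathbf C$ into the result gives exactly the consequences of $\theta[\mathbf C]$, and likewise for $\mathit{Cl}$. We refer to this property as *uniformity*. As $k$ is at most the maximum arity, there are only constantly many patterns and templates up to renaming. So $\leadsto$ and $\mathit{Cl}$ are computable in polynomial time.

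**The null-free part.** A *point* is a null-free key tuple whose value cells are singletons and whose entity cells are classes of the instance at hand. A *table* is a null-free instance that satisfies the keys and whose keys are all points. Distinct points do not overlap, so a table has polynomial size.

For a table $\mathcal B$, let $G(\mathcal B)$ be the least superset of $\mathcal B$ with the following property: if $g\in G(\mathcal B)$, $g\leadsto e$, and $e$ is closed with a key overlapping that of some $g'\in\mathcal B$, then $e[g']\in G(\mathcal B)$. Call $\mathcal B$ *stable* if it covers $P(\mathbf A';\mathbf C)$ for every $P(\mathbf A;\mathbf C)\in G(\mathcal B)$ and every point $\mathbf A'\le\mathbf A$.

**Lemma 4.** Given $\mathbf D$, one can compute in polynomial space a table $\mathcal B$ covering $\mathbf D$ such that:

(a) every solution covers $G(\mathcal B)$;

(b) $G(\mathcal B)$ satisfies the keys;

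(c) if $g\in G(\mathcal B)$, $g\leadsto e$, and $e$ is closed with a key overlapping a key in $G(\mathcal B)$, then the key of $e$ occurs in $G(\mathcal B)$.

If no tgd body repeats a variable, then $\mathcal B$ and $G(\mathcal B)$ are computable in polynomial time.

*Proof.* A null-free instance whose keys are points can be *merged* into a table. While two facts with the same key differ at an output, replace the two cells by their union, doing so everywhere if they are entity cells. This takes polynomial time, because cells grow and no facts are added. A solution that covers the instance also covers the result, because it satisfies the keys.

Start by merging $\mathbf D$. While the current table is not stable, add a fact $P(\mathbf A';\mathbf C)$ witnessing this and merge again. Each round increases the number of ground atoms covered, so there are polynomially many rounds.

Membership in $G(\mathcal B)$ is a reachability problem over facts of polynomial size, and is thus in PSPACE. If no body repeats a variable, every cell of $G(\mathcal B)$ is a cell of $\mathcal B$, and $G(\mathcal B)$ is computable in polynomial time.

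By Lemma 3(a) and the keys, a solution covering $\mathcal B$ covers $G(\mathcal B)$. So (a) is an invariant of the loop.

Let $\mathcal B$ now be stable. Suppose $f=P(\mathbf A;\mathbf C)\in G(\mathcal B)$ and $g'=P(\mathbf A';\mathbf C')\in\mathcal B$ have overlapping keys. We claim that $\mathbf C=\mathbf C'$. This is clear if $f\in\mathcal B$. Otherwise $f=e[g'']$ for some $g''=P(\mathbf A'';\mathbf C)\in\mathcal B$ with $\mathbf A''\le\mathbf A$, and then $e[g']\in G(\mathcal B)$ too. Stability for $f$ at $\mathbf A'$ gives $\mathbf C\le\mathbf C'$. Stability for $e[g']$ at $\mathbf A''$ gives the converse.

Finally, overlapping keys share a point, and every point below a key of $G(\mathcal B)$ is a key of $\mathcal B$. This gives (c) and, with the claim, (b). ∎

**The tree.** Nodes are sets of facts, and the root is $G(\mathcal B)$. A demand $d$ is *pending* at a node $N$ if:

- $f\leadsto d$ for some $f\in N$;
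- $N$ is the root, or $d$ contains a null born at $N$; and
- $d$ is not a closed demand whose key occurs in $N$.

For each open pending demand $d$, the node $N$ has an *open child* $\mathit{Cl}(d)$. For each connected component $X$ of the closed pending demands, it has a *closed child* $\{d^\circ\mid d\in X\}$, in which all the facts receive the same tuple of new nulls. The new nulls of a child are *born* at that child and at no other node. Let $\mathcal U$ be the union of all nodes. It is an instance, because its entity cells are classes of $\mathcal B$ or singletons of nulls.

**Lemma 5.** $\mathcal U$ is a universal solution for $(\mathcal T,\mathbf D)$.

*Proof.* The root covers $\mathbf D$.

*Keys.* The nulls in a node are born at that node or at its ancestors. Let the *owner* of a fact be the deepest node at which a null of its key is born, or the root if the key has no null. A fact in the root or in an open node is owned by that node. A fact in a closed node is owned by its parent.

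Two facts with overlapping keys have the same owner $N$. If both lie in $N$, their outputs agree by Lemma 4(b) or by the definition of $\mathit{Cl}$. If both lie in closed children of $N$, they lie in the same child and have the same outputs. The mixed case is impossible: by Lemma 4(c) or rule 3, a closed demand derived from $N$ whose key overlaps a key of $N$ is not pending.

*Tgds.* We show, by induction on the depth of $N$, that $\mathcal U$ meets $e$ whenever $f\in N$ and $f\leadsto e$. Suppose $N$ is the root or $e$ contains a null born at $N$. Then $e$ is either pending, and met in a child, or closed with its key in $N$, and met there. Otherwise, $f\in\mathit{Cl}(d)$ and $f'\leadsto d$ for some $f'$ in the parent. Rule 4 gives $f'\leadsto e$, and the induction hypothesis applies.

*Universality.* Given a solution $\mathcal J$, define $h$ from the root downwards, starting with Lemma 4(a). If $\mathcal J$ covers $h(N)$, then by Lemma 3(a) it meets $h(d)$ for each $d$ pending at $N$. For an open child, send the new nulls to witnesses for $h(d)$ and apply Lemma 3(b). For a closed child, the images of its demands are connected, and Lemma 1 supplies common witnesses. ∎

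**Describing the nodes.** A node may contain exponentially many facts. Let $\mathcal P$ be the set of demands pending at the root. For $\rho\in\mathcal P$ with tuple of ground cells $\mathbf C$, write $\theta[\rho]$ for $\theta[\mathbf C]$. For a set $Z\subseteq\mathcal P$ whose members have the same pattern, a *bundle over $Z$* is a set $\{\theta[\rho]\mid\rho\in Z\}$ for a single template $\theta$.

Order the constants. The *signature* of a closed $\rho\in\mathcal P$ consists of its predicate, its pattern, and the element $\min C_I$ for each $I$ in the pattern. There are polynomially many signatures.

**Lemma 6.** Let $N$ be a node other than the root.

(a) If $N$ or one of its ancestors is open, then $N$ is a union of bundles over $\{\rho\}$, for a single $\rho\in\mathcal P$.

(b) Otherwise, $N$ is a union of bundles over signature classes.

(c) In case (b), suppose no tgd body repeats a variable. Let $X\subseteq\mathcal P$ be the component from which $N$ descends. Then $N$ is also a union of bundles over the sets $X_\tau$, where $X_\tau$ consists of the members of $X$ with pattern $\tau$.

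*Proof.* By uniformity, every fact below the root and every pending demand has the form $\theta[\rho]$. An open node and all its descendants derive from one such demand, which gives (a).

For (b) and (c) we use induction on the depth. The keys of a closed node contain no null born at that node. So whether a demand derived from it is pending depends only on the template of the demand. By uniformity, if a closed node is a union of bundles, so is its set of closed pending demands. It remains to show that each of these bundles lies within one component.

For (b), any two members of a bundle over a signature class overlap, since both contain $\min C_I$ wherever the template has $I$. This also settles the children of the root.

For (c), the children of the root have the required form by definition. Call two facts, or two demands, *adjacent* if they have the same predicate, the same variables at the same positions, and intersecting cells elsewhere. A *plain derivation* is a map

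$$\gamma(f)=\sigma_j(\cdots\sigma_2(\sigma_1(f)^\circ)^\circ\cdots)$$

whose result contains none of the new nulls. As bodies do not repeat variables, $\gamma$ is defined on all facts with the predicate of $f$, and only copies cells between fixed positions. Hence it preserves adjacency. Also $f\leadsto\gamma(f)$, by rules 1, 2, and 4.

We claim that if $f\leadsto e$, then $e$ is linked to some $\gamma(f)$ by a path of adjacent demands $e'$, each with $f\leadsto e'$. The proof is by induction on Definition 3, and rule 1 is trivial. For rule 4, let $\gamma_1$ and $\gamma_2$ be given by the induction hypothesis for $f\leadsto d$ and $g\leadsto e$. Concatenate three paths:

- the path from $e$ to $\gamma_2(g)$;
- the image under $\gamma_2$ of a path from $g$ to $d^\circ$ in $\mathit{Cl}(d)$, which exists by rule 3;
- the image of the path from $d$ to $\gamma_1(f)$ under $d'\mapsto\gamma_2((d')^\circ)$, using the same new nulls throughout.

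Adjacent demands have the same nulls, so rule 4 derives every demand on these paths from $f$. The last one is $\gamma_2(\gamma_1(f)^\circ)$, which is the result of a plain derivation. This proves the claim. The proof applies equally to templates with a fixed pattern.

Now let $\theta'[\rho]$ and $\theta'[\rho']$ be closed pending demands derived from $\theta[\rho],\theta[\rho']\in N$, where $\rho,\rho'\in X_\tau$. By the claim, they are linked to $\gamma(\theta[\rho])$ and $\gamma(\theta[\rho'])$ for the same $\gamma$. These two are linked within $\gamma(N)$, because the closed node $N$ is connected under adjacency. All the demands involved have the same nulls, so all are pending. Hence the bundle lies within one component. ∎

We can now state the upper bounds.

**Theorem 3.** For non-conflicting TBoxes with one key per predicate, the data complexity of Boolean CQ answering is PSPACE-complete if the tgds are linear. It is PTIME-complete if, in addition, no tgd body repeats a variable, and in particular for inclusion dependencies.

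*Proof.* By Lemma 5, it suffices to search for a match of $q$ in $\mathcal U$. Compute $\mathcal B$, and place one pointer at the root for each atom of $q$. In each round, every unfinished pointer either selects a fact of its node and finishes, or guesses a pending demand and moves to the corresponding child.

We record which pointers are at the same node. Two pointers are together after a move exactly when they were together before and chose the same child. Pointers that are together share their new nulls, and these get names different from all other stored nulls. This naming is faithful: unfinished pointers have equal depth, so new nulls are born deeper than all those stored before. When all pointers have finished, we check that the selected facts form a match. Only constantly many nulls are stored at any time.

By Lemma 6(a,b), every node other than the root has a description of polynomial size. It is either a demand $\rho$ with a set of templates, or a set of pairs of a template and a signature. Membership in $G(\mathcal B)$, in $\mathcal P$, in a described node, and in its set of pending demands is decidable in polynomial space. So is connectivity among pending demands. We can therefore guess the description of a child and verify it by enumerating facts. The search runs in nondeterministic polynomial space, which equals PSPACE. Hardness is Theorem 1.

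If no body repeats a variable, then $G(\mathcal B)$ and $\mathcal P$ have polynomial size. By Lemma 6(a,c), every other node is determined by a member or a component of $\mathcal P$, together with a set of pairs of a template and a pattern. Up to renaming of nulls, there are thus polynomially many nodes, each of polynomial size. The search becomes reachability in a graph computable in polynomial time.

PTIME-hardness is the familiar hardness of congruence closure (Kozen 1977). Take $F(x,y;z)$ over entity positions. Put into the database the truth table of NAND on two entities $0$ and $1$. Add $F(a,b;c)$ for each gate $c=\mathrm{NAND}(a,b)$ of a circuit whose inputs are $0$ and $1$. In every solution, each gate is in the class of its truth value, and the partition by truth value gives a solution. Add $\mathit{Out}(c)$ for the output gate, and $\mathit{One}(1)$. Then $\exists x\,(\mathit{Out}(x)\wedge\mathit{One}(x))$ is entailed exactly when the circuit outputs $1$. ∎

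## 6 Related Work

The semantics is that of Fagin et al. (2023). Our Lemma 3 plays the role of their lemma on extending homomorphisms along chase steps, which goes back to Fagin et al. (2005).

The closest later work is Scafoglieri (2026), who carries this semantics over to ontology-based data access. That paper obtains rewritings into first-order logic with symmetric transitive closure, for linear tgds that do not interact with merges and merges that propagate acyclically. It also proves L-hardness, and PTIME-completeness for a case with cyclic merges. Its value-egds are keyed on entity positions, where overlap is equality. Our lower bounds use keys on value positions, where overlap is not transitive. They show that its non-interaction conditions cannot be replaced by the classical one.

Classical query answering with keys and inclusion dependencies goes back to Johnson and Klug (1984), whose technique of guessing paths in an infinite chase underlies the search in Theorem 3. Calì, Lembo, and Rosati (2003) introduced non-key-conflicting inclusion dependencies. Calì, Gottlob, and Lukasiewicz (2012) and Calì, Gottlob, and Pieris (2012) extended the condition to tgds, and Definition 1 is a form of it. In those works, the non-conflicting condition is what rules out the undecidability caused by keys. Theorem 2 shows that it does not do so here.

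Bienvenu et al. (2023) also evaluate joins by intersecting sets of values. They show that local merges do not raise the data complexity of their reasoning tasks. Their specifications have no tgds, whereas both of our reductions rely on tgds that place merged sets in the keys of newly created facts.

## 7 Conclusions and Future Work

Under the set-valued semantics, a non-conflicting key computes connected components among the facts that tgds demand. With inclusion dependencies, this leaves query answering tractable. One linear rule with repeated variables raises the data complexity to PSPACE, and one cross product makes the problem undecidable. Large sets are not the cause: the countermodels in Theorems 1 and 2 have at most three and two elements per cell, respectively.

Our upper bounds assume a single key per predicate, and we have not determined whether they extend to several non-conflicting keys or to functional dependencies. We have also not settled the combined complexity of the two decidable cases.
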